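\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\RR{\mathbb R}\def\TT{\mathbb T}\def\EE{\mathsf E}\def\PP{\mathsf P}
\def\cI{\mathcal I}\def\cJ{\mathcal J}\def\cF{\mathcal F}
\def\cL{\mathcal L}\def\cK{\mathcal K}\def\cE{\mathcal E}
\def\XX{\widetilde X}\def\one{\mathbf 1}\def\eps{\varepsilon}
\def\lc{\underline c}\def\uc{\overline c}\def\lx{\underline x}\def\ux{\overline x}

\begin{document}
\title{\textbf{Nonzero-sum games of singular control and of stopping:\\ a two-way connection, with jumps and random barriers}}
\author{Claude}
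\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} Two players push a one-dimensional process in opposite directions. For a time-homogeneous diffusion, De Angelis and Ferrari showed that a sufficiently smooth threshold equilibrium of an associated game of stopping gives a Nash equilibrium in reflecting strategies. We prove two equivalences, neither of which needs convexity or smooth value functions. The first concerns semimartingale-driven equations that generate a flow of increasing $C^1$ diffeomorphisms, on a finite or infinite horizon, with random payoffs and under integrability conditions. Two separated c\`adl\`ag random barriers form an equilibrium of the game of stopping, from every time and almost every state, if and only if they form an equilibrium of the game of controls, from every time and state, both with and without capacity constraints. The second concerns nondegenerate time-homogeneous diffusions with $C^1$ coefficients and unattainable endpoints. From a point between two constant barriers, the barriers form an equilibrium of one game if and only if they do so in the other, with no capacity constraints. An example shows that this fails outside the band.

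\medskip
\noindent\textbf{MSC2020 subject classification}: 91A15, 91A55, 93E20, 60G40, 60H10.

\section{Introduction}

The derivative of the value of a singular stochastic control problem is often the value of an optimal stopping problem. This was observed by Bather and Chernoff \cite{BC} and proved by probabilistic methods by Karatzas and Shreve \cite{KS}. It was later extended to non-Markovian payoffs \cite{BK} and to nonlinear diffusions \cite{BoK}. When the controller can push in both directions, the stopping problem becomes a zero-sum Dynkin game \cite{Ta,Bo,GT}; see \cite{MO} for L\'evy processes. These results concern a single controller, and most of them rest on convexity.

De Angelis and Ferrari \cite[Theorem 3.1]{DF} found a counterpart for nonzero-sum games in which two players push a time-homogeneous diffusion in opposite directions. They assume that the hitting times of two constants $a<b$ form a Nash equilibrium of an associated game of stopping. They also assume that the equilibrium values have $W^{2,\infty}_{loc}$ regularity and solve a system of variational inequalities. Under growth and boundary conditions, reflection at $a$ and $b$ is then an equilibrium of the game of controls, and its values are integrals of the stopping values. Stopping equilibria of this kind are constructed in \cite{DFM,MM}.

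Other nonzero-sum games of singular control have been solved by explicit constructions \cite{KZ,GTX,DGV,ChL}, and open-loop equilibria exist under submodularity \cite{DiF}. The closest later work is by Dammann, Rodosthenous and Villeneuve \cite{DRV}. They allow different discount rates and a running cost with a kink, note that the connection of \cite{DF} does not cover these features, and solve their game directly. We know of no version of the nonzero-sum connection for jumps or moving barriers, and of no converse.

Our first result, Theorem \ref{thm:main}, allows a nonlinear equation driven by a semimartingale, provided it generates a flow of increasing diffeomorphisms. The horizon may be finite. The payoffs may be random, non-convex and differently discounted, subject to integrability conditions, and the barriers may be any separated adapted c\`adl\`ag processes. We show that an equilibrium of the game of stopping, from every time and almost every state, is an equilibrium of the game of controls. The converse holds if the barriers remain an equilibrium when the net amount of control is subject to capacity constraints.

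Our second result, Theorem \ref{thm:diff}, is set in the diffusion framework of \cite{DF} and contains their theorem. It removes the regularity hypothesis, the variational inequalities, the growth conditions, and the condition that the discount rate exceed the derivative of the drift. For starting points inside the band it also gives the converse, with no capacity constraints. Example \ref{ex} shows that the restriction in each converse is needed. A similar distinction between the two sides of a barrier appears in Saarinen's recent study of one-player problems \cite{Sa}.

In the generality of Theorem \ref{thm:main} there is no variational inequality to verify, and we argue along paths. Each uncontrolled trajectory defines a \emph{level}, and the controlled state is either above or below it. Slicing a control in this way is an idea from the single-agent theory, in particular from Baldursson and Karatzas \cite{BK} and Guo and Tomecek \cite{GT}; the derivative of the flow enters as in \cite{BoK,Bo}. The observation specific to the game is that a reflecting opponent resets a level whenever her barrier passes it. Between two resets, the other player only chooses when to cross that level. Her loss from any deviation is therefore an integral of sums of losses in games of stopping; see \eqref{eq:regret}.

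Section \ref{sec:set} defines the two games. Section \ref{sec:main} contains the theorems and the counterexample. Section \ref{sec:pol} treats a game of pollution control with nonlinear drift and L\'evy noise. Auxiliary lemmas are proved in the appendix.

\section{Setting}\label{sec:set}

\subsection{The underlying dynamics}

Let $(\Omega,\cF,(\cF_t),\PP)$ satisfy the usual conditions. The time set $\TT$ is $[0,\infty)$ or $[0,T]$. Let $m$ be Lebesgue measure on $\TT$, plus a unit mass at $T$ in the second case, so that terminal payoffs are included. Stopping times take values in $\TT\cup\{\infty\}$. We put $\inf\emptyset=\infty$, and any payoff evaluated at time $\infty$ is zero.

Let $\cI=(\lx,\ux)$, with closure $\overline\cI$ in $[-\infty,\infty]$. A process \emph{stays in $\cI$} if, on each bounded time interval, its path remains in a compact subset of $\cI$.

Let $S$ be an $\RR^n$-valued semimartingale. Let $f(t,\omega,x)\in\RR^n$ be adapted, left-continuous with right limits in $t$, and Lipschitz in $x\in\RR$ uniformly in $(t,\omega)$. From $(s,x)\in\TT\times\cI$ the controlled state is the unique solution of
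\begin{equation}\label{eq:sde}
\XX_t=x+\int_{(s,t]}f(u,\XX_{u-})\cdot dS_u+\nu_t-\xi_t,\qquad t\ge s.
\end{equation}
The controls $\nu$ of player 1 and $\xi$ of player 2 are adapted, nondecreasing and right-continuous, with $\nu_{s-}=\xi_{s-}=0$. A pair $(\nu,\xi)$ is \emph{minimal} if the measures $d\nu$ and $d\xi$ are mutually singular.

\begin{ass}\label{ass:flow}
The uncontrolled solutions started at $(0,y)$, $y\in\cI$, have a version $Z_t(y)$ such that $t\mapsto Z_t$ is c\`adl\`ag in $C^1(\cI)$, and all $Z_t$ and $Z_{t-}$ are increasing $C^1$ diffeomorphisms of $\cI$.
\end{ass}

Function spaces carry the topology of locally uniform convergence. The assumption holds for It\^o equations on $\RR$ whose coefficients have bounded first and second space derivatives \cite[Chapter 4]{Ku}. It holds for $dX=X_-dS$ on $(0,\infty)$ if $\Delta S>-1$. It also holds for $dX=\mu(X)dt+dS$ on $\RR$ if $\mu'$ is bounded and continuous, since this is an ordinary differential equation for $X-S$.

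We extend $Z_t$ to $\overline\cI$ by fixing the endpoints, and set
\[
X^{s,x}_t:=Z_t(Z_s^{-1}(x)),\qquad D^{s,x}_t:=\partial_xX^{s,x}_t .
\]
A \emph{pair of barriers} consists of adapted c\`adl\`ag processes $a,b$ with values in $\overline\cI$ such that $a_t<b_t$ and $a_{t-}<b_{t-}$ for all $t$.

\subsection{The game of controls}

Player $i$ has a running profit $\pi_i$. She pays $G_i$ per unit of her own control and receives $L_i$ per unit of her opponent's. These are functions of $(t,\omega,x)$ and include any discounting.

\begin{ass}\label{ass:pay}
For $i=1,2$, the fields $L_i\le G_i$ are adapted and c\`adl\`ag in $t$ with values in $C(\cI)$. The field $\pi_i$ is progressively measurable and locally Lipschitz in $x$, and $\pi_i'$ is a jointly measurable version of its derivative. For every $s\in\TT$ and compact $J\subset\cI$,
\[
\EE\Big[\sup_{t\ge s,\,x\in J}D^{s,x}_t(|G_i|+|L_i|)(t,X^{s,x}_t)
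+\int_{[s,\infty)}\sup_{x\in J}\big(|\pi_i|+D^{s,x}_t|\pi_i'|\big)(t,X^{s,x}_t)\,m(dt)\Big]<\infty .
\]
\end{ass}

As in \cite{Zh,DF}, a jump is charged along the interval that it crosses. With $\nu^c,\xi^c$ the continuous parts,
\begin{align*}
\int h\oplus d\nu&:=\int h(t,\XX_t)\,d\nu^c_t+\sum_t\int_{\XX_t-\Delta\nu_t}^{\XX_t}h(t,z)\,dz,\\
\int h\ominus d\xi&:=\int h(t,\XX_t)\,d\xi^c_t+\sum_t\int_{\XX_t}^{\XX_t+\Delta\xi_t}h(t,z)\,dz .
\end{align*}
The players maximise the following functionals, where time runs over $t\ge s$:
\begin{align*}
\Psi_1(s,x;\nu,\xi)&:=\EE\Big[\int\pi_1(t,\XX_t)\,m(dt)+\int L_1\ominus d\xi-\int G_1\oplus d\nu\Big],\\
\Psi_2(s,x;\nu,\xi)&:=\EE\Big[\int\pi_2(t,\XX_t)\,m(dt)+\int L_2\oplus d\nu-\int G_2\ominus d\xi\Big].
\end{align*}
A pair is \emph{admissible} if $\XX$ stays in $\cI$, the controls never jump together, the four control integrals have finite expectation when their integrands are replaced by absolute values, and
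\[
\EE\int\Big|\int_{X^{s,x}_t}^{\XX_t}|\pi_i'(t,z)|\,dz\Big|\,m(dt)<\infty,\qquad i=1,2 .
\]
For monotone $\pi_i$, the last condition just says that the running profit is integrable.

Let $\lc<\uc$ be in $\overline\cI$ and let $x\in[\lc,\uc]\cap\cI$. In the game with \emph{capacity} $[\lc,\uc]$ we require in addition that
\[
X^{s,\lc}_t\le\XX_t\le X^{s,\uc}_t,\qquad t\ge s .
\]
If $f$ does not depend on the state, this is the constraint $\lc-x\le\nu-\xi\le\uc-x$. The capacity $\overline\cI$ gives the \emph{unconstrained} game.

Player 1 \emph{reflects at $a$} if $\XX\ge a\wedge X^{s,\uc}$ and $d\nu$ is carried by the times of equality. Player 2 \emph{reflects at $b$} if $\XX\le b\vee X^{s,\lc}$ and $d\xi$ is carried by the times of equality. There is exactly one minimal pair $(\nu^*,\xi^*)$ in which both players reflect (Lemma \ref{lem:refl} and Step 2 below).

\begin{definition}\label{def:nash}
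The barriers form a Nash equilibrium of the game of controls at $(s,x)$, with a given capacity, if $(\nu^*,\xi^*)$ is admissible and, for $i=1,2$, it maximises $\Psi_i$ over all admissible pairs that respect the capacity and in which the opponent of player $i$ reflects at her barrier.
\end{definition}

As in \cite{DF}, these are closed-loop strategies, since the reflecting player reacts to a deviation. We write $V_i(s,x):=\Psi_i(s,x;\nu^*,\xi^*)$ for the unconstrained game.

\subsection{The game of stopping}

Fix $(s,x)$ and write $X=X^{s,x}$, $D=D^{s,x}$. The players choose stopping times $\tau_1,\tau_2\ge s$. With $j=3-i$, player $i$ minimises
\begin{align*}
\cJ_i(s,x;\tau_1,\tau_2):=\EE\Big[&(-1)^{i-1}\int_{[s,\tau_1\wedge\tau_2)}D_t\pi_i'(t,X_t)\,m(dt)\\
&+D_{\tau_i}G_i(\tau_i,X_{\tau_i})\one_{\{\tau_i<\tau_j\}}+D_{\tau_j}L_i(\tau_j,X_{\tau_j})\one_{\{\tau_j\le\tau_i\}}\Big].
\end{align*}
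Given a pair of barriers, let
\[
\tau_1^*:=\inf\{t\ge s:X_t<a_t\},\qquad\tau_2^*:=\inf\{t\ge s:X_t>b_t\},
\]
and $v_i(s,x):=\cJ_i(s,x;\tau_1^*,\tau_2^*)$.

\begin{definition}
The barriers form a Nash equilibrium of the game of stopping at $(s,x)$ if $v_1(s,x)\le\cJ_1(s,x;\tau,\tau_2^*)$ and $v_2(s,x)\le\cJ_2(s,x;\tau_1^*,\tau)$ for all stopping times $\tau\ge s$.
\end{definition}

In \cite{DF} a tie is charged to player 2. This gives the same notion, because $L_2\le G_2$, the times $\tau_i^*$ never coincide when finite, and a deviating player can avoid a tie by waiting.

\section{The main results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:flow} and \ref{ass:pay} hold. Let $(a,b)$ be a pair of barriers for which the unconstrained pair $(\nu^*,\xi^*)$ is admissible from every $(s,x)$. Then the following are equivalent.
\begin{itemize}
\item[(a)] For every $s\in\TT$, the barriers form a Nash equilibrium of the game of stopping at $(s,x)$ for almost every $x\in\cI$.
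\item[(b)] For every $s\in\TT$, every capacity $[\lc,\uc]$ and every $x\in[\lc,\uc]\cap\cI$, the barriers form a Nash equilibrium of the game of controls at $(s,x)$.
\end{itemize}
In particular, (a) gives an equilibrium of the unconstrained game from every $(s,x)$. Moreover, for all $s$ and $x<x'$,
\begin{equation}\label{eq:link}
V_i(s,x')-V_i(s,x)=(-1)^{i-1}\int_x^{x'}v_i(s,z)\,dz,\qquad i=1,2 .
\end{equation}
\end{theorem}

\begin{proof}
We treat player 1; the map $x\mapsto-x$ exchanges the players. We prove each conclusion at $s=0$. Other initial times follow by shifting time and replacing $Z_t$ with $Z_t\circ Z_s^{-1}$.

\medskip
\emph{Step 1. Levels.} Set $\alpha_t:=Z_t^{-1}(a_t)$ and $\beta_t:=Z_t^{-1}(b_t)$. These are again a pair of barriers. For $y\in\cI$ define
\[
(g,l,p)(t,y):=Z_t'(y)\,(G_1,L_1,\pi_1')(t,Z_t(y)),
\]
\[
\tau_1^y(t):=\inf\{u\ge t:\alpha_u>y\},\qquad\tau_2^y(t):=\inf\{u\ge t:\beta_u<y\}.
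\]
Let $A^y:=\{t\in\TT:\tau_1^y(t)=t\}$ and $B^y:=\{t\in\TT:\tau_2^y(t)=t\}$. Then $\tau_1^y(t)$ is the first point of $A^y$ from $t$ on, and likewise for $\tau_2^y(t)$ and $B^y$. By right-continuity, $\alpha\ge y$ on $A^y$ and $\beta\le y$ on $B^y$. Hence $A^y\cap B^y=\emptyset$.

For $\rho\le\tau$, and with $\theta=\tau_2^y(\rho)$, put
\[
C^y(\rho,\tau):=\int_{[\rho,\tau\wedge\theta)}p(t,y)\,m(dt)+g(\tau,y)\one_{\{\tau<\theta\}}+l(\theta,y)\one_{\{\theta\le\tau\}},
\]
\[
C^y_*(\rho):=C^y(\rho,\tau_1^y(\rho)),\qquad R^y(\rho,\tau):=C^y(\rho,\tau)-C^y_*(\rho).
\]
Thus $\EE[C^y_*(0)]=v_1(0,y)$ and $\EE[R^y(0,\tau)]=\cJ_1(0,y;\tau,\tau_2^*)-v_1(0,y)$. Call $\tau$ \emph{reduced} if $\tau=\infty$ on $\{\tau\ge\theta\}$. Reducing $\tau$ does not change $R^y(\rho,\tau)$.

Take an admissible minimal pair started at $x$. By Lemma \ref{lem:flow}, $Y_t:=Z_t^{-1}(\XX_t)$ has finite variation. By Lemma \ref{lem:layer}, for almost every $y$ the process $\one_{\{Y>y\}}$ agrees, except at isolated times, with a right-continuous step process $I^y$, where $I^y_{0-}=\one_{\{x>y\}}$. We call $I^y$ the \emph{layer} at level $y$. The two lemmas give
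\[
\int G_1\oplus d\nu=\int_\cI\sum_{\Delta I^y_t=1}g(t,y)\,dy,\qquad
\int L_1\ominus d\xi=\int_\cI\sum_{\Delta I^y_t=-1}l(t,y)\,dy .
\]
Also $\pi_1(t,\XX_t)-\pi_1(t,Z_t(x))=\int_x^{Y_t}p(t,y)\,dy$. Define the payoff of a layer by
\[
\Lambda^y(I):=\int I_t\,p(t,y)\,m(dt)-\sum_{\Delta I_t=1}g(t,y)+\sum_{\Delta I_t=-1}l(t,y).
\]
For two admissible minimal pairs with layers $I^y$ and $\bar I^y$, we obtain
\begin{equation}\label{eq:slice}
\Psi_1(0,\bar x;\bar\nu,\bar\xi)-\Psi_1(0,x;\nu,\xi)=\int_\cI\EE\big[\Lambda^y(\bar I^y)-\Lambda^y(I^y)\big]dy .
\end{equation}
Fubini's theorem applies because, by admissibility and Assumption \ref{ass:pay}, the quantity
\begin{equation}\label{eq:dom}
\int|\bar I^y_t-I^y_t|\,|p(t,y)|\,m(dt)+\sum_{I=I^y,\bar I^y}\Big(\sum_{\Delta I_t=1}|g(t,y)|+\sum_{\Delta I_t=-1}|l(t,y)|\Big)
\end{equation}
is integrable with respect to $\PP\otimes dy$.

\medskip
\emph{Step 2. Reflection in terms of layers.} The capacity constraint reads $\lc\le Y\le\uc$, so the layers outside $[\lc,\uc]$ are constant. For almost every $y\in(\lc,\uc)$ we claim:
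\begin{itemize}
\item[(P1)] if player 1 reflects, then $I^y=1$ on $A^y$, and $I^y$ jumps up only on $A^y$;
\item[(P2)] if player 2 reflects, then $I^y=0$ on $B^y$, and $I^y$ jumps down only on $B^y$.
\end{itemize}
We prove (P2); the proof of (P1) is symmetric. Reflection means that $Y\le\beta\vee\lc$ and that the negative variation $dY^-$ is carried by the times of equality. If $\beta_t<y$, then $Y_t<y$ and $I^y_t=0$. Right-continuity extends this to $B^y$.

Now let $I^y$ jump down at $t$, and use the alternative in Lemma \ref{lem:layer}(i). If $Y_{t-}>y>Y_t$, then $\beta_t\le Y_t<y$. Otherwise $Y_t=y$ and $Y<y$ on $(t,t+\eps)$ for all small $\eps$. Then $dY^-$ charges each such interval, which therefore contains a time $u$ with $\beta_u\le Y_u<y$. In both cases $t\in B^y$.

Together, (P1) and (P2) determine a layer from its initial value. Hence $(\nu^*,\xi^*)$ is unique. Its layers in $(\lc,\uc)$ are those of the unconstrained game, so it is admissible for every capacity.

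Consider two layers that obey (P1) and (P2) from a time $\rho$ on, with values $1$ and $0$ at $\rho-$. They merge at $\tau_1^y(\rho)\wedge\tau_2^y(\rho)$, when either the second jumps up or the first jumps down. Therefore
\begin{equation}\label{eq:merge}
\text{from $\rho$ on, the payoff of the first layer exceeds that of the second by }C^y_*(\rho).
\end{equation}
For initial states $x<x'$, the layers of the unconstrained reflection differ only for $y\in[x,x')$. So \eqref{eq:slice} and \eqref{eq:merge} prove \eqref{eq:link}.

\medskip
\emph{Step 3. The loss from a deviation.} Let $(\nu,\xi)$ be admissible and minimal, respect the capacity, and have player 2 reflecting. Fix a level $y\in(\lc,\uc)$ outside a null set. Let $I$ and $I^*$ be the layers of $(\nu,\xi)$ and $(\nu^*,\xi^*)$. If their common initial value is $0$, set $\theta_0=0$. If it is $1$, set $\theta_0=\tau_2^y(0)$; by (P2), both layers equal $1$ before $\theta_0$ and drop to $0$ at $\theta_0$. For $k\ge1$ define the stopping times
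\[
\rho_k:=\inf\{t\ge\theta_{k-1}:I_t\vee I^*_t=1\},\qquad
\theta_k:=\tau_2^y(\rho_k),\qquad
\eta_k:=\inf\{t\ge\rho_k:I_t=1\}.
\]
Each finite $\rho_k$ is an upward jump time of one of the layers, and $\theta_k>\rho_k$ by (P2). Hence the $\rho_k$ have no finite accumulation point.

Both layers vanish on $[\theta_{k-1},\rho_k)$ and at $\rho_k-$. On $[\rho_k,\theta_k]$, (P1) and (P2) give
\[
I=\one_{[\eta_k,\theta_k)},\qquad I^*=\one_{[\tau_1^y(\rho_k),\theta_k)} .
\]
A layer that equals $\one_{[u,\theta_k)}$ on this interval earns there
\begin{equation}\label{eq:cycle}
\one_{\{u<\theta_k\}}\Big[-g(u,y)+\int_{[u,\theta_k)}p(t,y)\,m(dt)+l(\theta_k,y)\Big]=C^y(\rho_k,\infty)-C^y(\rho_k,u).
\end{equation}
It follows that $\Lambda^y(I^*)-\Lambda^y(I)=\sum_kR^y(\rho_k,\eta_k)$, and the sum of the absolute values is bounded by \eqref{eq:dom}. Displaying the dependence on $y$, we obtain from \eqref{eq:slice}
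\begin{equation}\label{eq:regret}
\Psi_1(0,x;\nu^*,\xi^*)-\Psi_1(0,x;\nu,\xi)=\int_{\lc}^{\uc}\sum_{k\ge1}\EE\big[R^y(\rho^y_k,\eta^y_k)\big]dy .
\end{equation}

\medskip
\emph{Step 4. (a) implies (b).} Call $y$ \emph{regular} for a deterministic time $q$ if:
\begin{itemize}
\item[(R1)] $\eps^{-1}\int_{y-\eps}^y\EE\int|p(t,z)-p(t,y)|\,m(dt)\,dz\to0$ as $\eps\downarrow0$;
\item[(R2)] almost surely, for each $i$, either $z\mapsto\tau_i^z(q)$ is constant near $y$, or it is continuous at $y$ and $\tau_i^y(q)$ is a finite, non-terminal time at which $g$ and $l$ do not jump.
\end{itemize}
By Lemma \ref{lem:reg}, almost every $y$ is regular for all dyadic $q\in\TT$, and for $q=T$ if the horizon is finite. Fix such a $y$. We claim that
\begin{equation}\label{eq:perfect}
\EE[R^y(\rho,\tau)]\ge0\qquad\text{for all stopping times }\rho\le\tau .
\end{equation}

First let $q$ be one of these deterministic times, let $\Xi\in\cF_q$, and let $\tau\ge q$ be reduced at level $y$. Apply (a) at $(q,x)$ to the stopping time that equals $\tau$ on $\Xi\cap\{Z_q(y-\eps)<x<Z_q(y)\}$ and $\tau_1^*$ elsewhere. Integrate the resulting inequality in $x$ and substitute $x=Z_q(z)$. Since $X^{q,x}_t=Z_t(z)$ and $D^{q,x}_t\,dx=Z_t'(z)\,dz$, this gives
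\[
\frac1\eps\int_{y-\eps}^y\EE[\one_\Xi R^z(q,\tau)]\,dz\ge0 .
\]
Assumption \ref{ass:pay} justifies Fubini's theorem here and dominated convergence below.

By (R1), we may replace $p(t,z)$ by $p(t,y)$ in the limit $\eps\downarrow0$. Neither $\tau$ nor $\tau_1^y(q)$ can equal $\tau_2^y(q)$ at a finite time. So by (R2), for $z$ near $y$, the indicators of $\{\tau<\tau_2^z(q)\}$ and $\{\tau_1^z(q)<\tau_2^z(q)\}$ are the same as at $z=y$. The remaining terms converge, again by (R2). Thus $\EE[\one_\Xi R^y(q,\tau)]\ge0$, and this extends to $\tau$ that are not reduced.

Now take any $\rho\le\tau$, with $\tau$ reduced. Let $\rho_n$ be $\rho$ rounded up to the grid $2^{-n}\mathbb N$, with finite values capped at $T$ if the horizon is finite. Summing over the events $\{\rho_n=q\}$ gives $\EE[R^y(\rho_n,\tau\vee\rho_n)]\ge0$. The sets $\{\alpha>y\}$ and $\{\beta<y\}$ are open to the right, so $\tau_i^y(\rho_n)\downarrow\tau_i^y(\rho)$. As before, there are no ties at finite times. Right-continuity of $g$ and $l$ therefore gives $R^y(\rho_n,\tau\vee\rho_n)\to R^y(\rho,\tau)$, and \eqref{eq:perfect} follows.

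By \eqref{eq:regret} and \eqref{eq:perfect}, no minimal deviation is profitable. If an admissible pair is not minimal, subtract the common part $d\kappa=d\nu\wedge d\xi$, which has no atoms. The state is unchanged, player 2 still reflects, and $\Psi_1$ increases by $\EE\int(G_1-L_1)(t,\XX_t)\,d\kappa_t\ge0$. This proves (b).

\medskip
\emph{Step 5. (b) implies (a).} Let $y$ be regular for $q=0$, put $\theta:=\tau_2^y(0)$, and let $\tau$ be reduced. Consider the game with capacity $[y-\eps,y]$, started at $x=y-\eps$. Define
\[
Y_t:=y-\eps+\eps\one_{\{t\ge\tau\}}\qquad\text{for }t<\theta,
\]
and let both players reflect from time $\theta$ on, starting from $Y_{\theta-}$. Lemma \ref{lem:flow} turns $Y$ into a minimal pair. Since $\beta\ge y$ before $\theta$, player 2 reflects throughout. Each layer has at most two jumps that are not jumps of the corresponding layer of $(\nu^*,\xi^*)$. So the pair is admissible by Assumption \ref{ass:pay}.

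For $z\in(y-\eps,y]$ put
\[
\Gamma^z(u):=\one_{\{u<\theta\}}\Big[-g(u,z)+\int_{[u,\theta)}p(t,z)\,m(dt)+C^z_*(\theta)\Big].
\]
On $[0,\theta)$ the layers at a level $z\in(y-\eps,y)$ are $\one_{[\tau,\theta)}$ for the deviation and $\one_{[\tau_1^z(0),\theta)}$ for $(\nu^*,\xi^*)$. Hence (b), \eqref{eq:slice} and \eqref{eq:merge} yield
\[
\frac1\eps\int_{y-\eps}^y\EE\big[\Gamma^z(\tau_1^z(0))-\Gamma^z(\tau)\big]dz\ge0 .
\]
On $\{\theta<\infty\}$ we have $\theta\in B^y$, so $\tau_2^z(\theta)\downarrow\theta$ as $z\uparrow y$. Moreover $\alpha_\theta<\beta_\theta\le y$, so $\tau_1^z(\theta)$ stays bounded away from $\theta$. Therefore $C^z_*(\theta)\to l(\theta,y)=C^y_*(\theta)$. The other terms are handled by (R1) and (R2), as in Step 4. Letting $\eps\downarrow0$ and using the identity \eqref{eq:cycle}, we get
\[
\EE[R^y(0,\tau)]=\EE\big[\Gamma^y(\tau_1^y(0))-\Gamma^y(\tau)\big]\ge0 .
\]
The set of regular $y$ has full measure and does not depend on $\tau$. This proves (a).
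\end{proof}

\subsection{Time-homogeneous diffusions}\label{sec:diff}

We turn to the framework of \cite{DF}. Assumptions \ref{ass:flow} and \ref{ass:pay} and the global Lipschitz condition are not imposed in this subsection. Let $\TT=[0,\infty)$, $s=0$, and
\[
d\XX_t=\mu(\XX_t)dt+\sigma(\XX_t)dW_t+d\nu_t-d\xi_t ,
\]
where $W$ is a Brownian motion. There is no running profit, and the unit costs and rewards are $e^{-r_it}G_i(x)$ and $e^{-r_it}L_i(x)$.

\begin{ass}\label{ass:diff}
We have $\mu,\sigma\in C^1(\cI)$ and $\sigma>0$, and the uncontrolled process does not reach $\lx$ or $\ux$. For $i=1,2$, we have $r_i>0$, and $L_i\le G_i$ are continuous on $\cI$.
\end{ass}

For smooth coefficients, $D$ is $\exp\int\mu'(X)\,dt$ times the stochastic exponential of $\int\sigma'(X)\,dW$. Following \cite{DF}, we absorb the second factor into the law of $X$. Thus the game of stopping is now defined for a weak solution of
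\[
dX_t=(\mu+\sigma\sigma')(X_t)dt+\sigma(X_t)dW_t
\]
up to its explosion time $\zeta$, with $e^{-r_it}D_t$ replaced by
\[
\cE^i_t:=\one_{\{t<\zeta\}}\exp\Big(-\int_0^t(r_i-\mu'(X_u))\,du\Big).
\]
A player may deviate to any stopping time with integrable cost. For constant barriers, $\tau_1^*$ and $\tau_2^*$ are almost surely the entry times of $(\lx,a]$ and $[b,\ux)$.

Let $\cL u:=\frac12\sigma^2u''+\mu u'$. Let $\widetilde\psi_i$ and $\widetilde\phi_i$ be the positive increasing and decreasing fundamental solutions of $\cL u=r_iu$. Put $\psi_i:=\widetilde\psi_i'$ and $\phi_i:=-\widetilde\phi_i'$. Given $a<b$, define $H_i=\lambda_i\phi_i+\gamma_i\psi_i$, with constants $\lambda_i,\gamma_i$, by
\[
H_1(a)=G_1(a),\quad H_1(b)=L_1(b),\qquad H_2(a)=L_2(a),\quad H_2(b)=G_2(b).
\]
Step 1 below shows that these equations have a unique solution.

\begin{theorem}\label{thm:diff}
Let Assumption \ref{ass:diff} hold and let $a<b$ be constants in $\cI$. The following are equivalent.
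\begin{itemize}
\item[(a)] The barriers form an equilibrium of the game of stopping at some $x\in(a,b)$.
\item[(b)] They form an equilibrium of the unconstrained game of controls at some $x\in[a,b]$.
\item[(c)] $\lambda_1\le0$, $\gamma_2\le0$, $H_1\le G_1$ on $(\lx,b)$, and $H_2\le G_2$ on $(a,\ux)$.
\end{itemize}
In that case they form an equilibrium of both games at every $x\in[a,b]$. They also form an equilibrium of the game of controls at $x\notin[a,b]$, provided they form one of the game of stopping at all points between $x$ and $[a,b]$. Finally, for all $x\in\cI$,
\begin{align*}
V_1(x)&=\frac1{r_1}\Big(\frac{\sigma^2(a)}2v_1'(a+)+\mu(a)G_1(a)\Big)+\int_a^xv_1(z)\,dz,\\
V_2(x)&=-\frac1{r_2}\Big(\frac{\sigma^2(b)}2v_2'(b-)+\mu(b)G_2(b)\Big)+\int_x^bv_2(z)\,dz .
\end{align*}
\end{theorem}

\begin{proof}
Each assertion splits into one for each player. We treat player 1 and drop the index from $r,\phi,\psi,\lambda,\gamma$ and $\cE$.

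\medskip
\emph{Step 1. Optional sampling.} Put $\cK v:=(\frac12\sigma^2v'+\mu v)'-rv$. This is the generator of $X$ minus $r-\mu'$. Differentiating $\cL u=ru$ shows that $\cK\phi=\cK\psi=0$. The scale density $\varrho$ of $\cL$ satisfies $\frac12\sigma^2\varrho'+\mu\varrho=0$, so $\cK\varrho=-r\varrho$.

Solutions of $\cL u=ru$ satisfy $(u'/\varrho)'=2ru/(\sigma^2\varrho)$. Hence $\psi/\varrho$ is strictly increasing and $\phi/\varrho$ is strictly decreasing. As the endpoints are unattainable, $\psi/\varrho\to0$ at $\lx$ and $\phi/\varrho\to0$ at $\ux$ \cite[II.10]{BS}. Thus $F:=\psi/\phi$ is an increasing $C^2$ diffeomorphism of $\cI$ onto $(0,\infty)$.

Let $\tau_z$ be the hitting time of $z$ by $X$. For $x\le b$ and $\tau\le\tau_b$ we claim that
\begin{equation}\label{eq:os}
\EE_x[\cE_\tau\phi(X_\tau)]\le\phi(x),\qquad\EE_x[\cE_\tau\psi(X_\tau)]=\psi(x),
\end{equation}
with equality in both if $\tau\le\tau_c$ for some $c\in(\lx,x]$. Indeed, $e^{rt}\cE_t\varrho(X_t)$ is a positive local martingale before $\zeta$. Hence $\EE_x[\cE_n;\,n<\tau_c\wedge\tau_b]=O(e^{-rn})$. Optional sampling at $\tau\wedge\tau_c\wedge n$, with $n\to\infty$, then gives both equalities at $\tau\wedge\tau_c$. The event $\{\tau_c<\tau\}$ contributes at most $F(c)\phi(x)$ to the second one. Letting $c\downarrow\lx$ proves \eqref{eq:os}.

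\medskip
\emph{Step 2. Best replies in the game of stopping.} We use the convex-envelope method of \cite{DK}, as in \cite{DFM}. Define $\widehat G$ on $[0,F(b)]$ by
\[
\widehat G(0)=0,\qquad\widehat G(F(x))=\frac{G_1(x)}{\phi(x)}\quad(x<b),\qquad\widehat G(F(b))=\frac{L_1(b)}{\phi(b)} .
\]
Let $\widehat w$ be its convex envelope, that is, the pointwise infimum of its chords. Put $w:=\phi\cdot(\widehat w\circ F)$.

Let $\lx\le c\le x\le c'\le b$. By \eqref{eq:os}, the cost of stopping on leaving $(c,c')$ is $\phi(x)$ times the value at $F(x)$ of the chord over $[F(c),F(c')]$. Conversely, if $t\mapsto\lambda'+\gamma't$ is a minorant of $\widehat G$, then $\lambda'\le0$. By \eqref{eq:os}, every stopping time then costs at least $\lambda'\phi(x)+\gamma'\psi(x)$. Taking supporting lines, we find that $w(x)$ is the infimum of player 1's costs against $\tau_b$ for $x<b$. This is also true if $\widehat w=-\infty$ in the interior.

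On $[a,b]$ we have $v_1=H_1$, which corresponds to the chord over $[F(a),F(b)]$. By convexity, $\widehat w$ touches this chord at an interior point if and only if the line $t\mapsto\lambda+\gamma t$ is a minorant of $\widehat G$ on $[0,F(b)]$. This is player 1's part of (c), and it implies $w=H_1$ on $[a,b]$. So (a) and (c) are equivalent, and they give an equilibrium of the game of stopping on all of $[a,b]$.

\medskip
\emph{Step 3. The values, and (b) implies (c).} For $c\in(\lx,b)$ let $H^c=\lambda^c\phi+\gamma^c\psi$ satisfy $H^c(c)=G_1(c)$ and $H^c(b)=L_1(b)$. The function $U^c:=-\lambda^c\widetilde\phi+\gamma^c\widetilde\psi$ solves $\cL U^c=rU^c$ and has derivative $H^c$. By It\^o's formula, $U^c$ is player 1's payoff on $[c,b]$ under reflection at $c$ and $b$. The same computation with boundary derivatives $-1$ and $1$, for either discount rate, shows that this reflection is admissible. The choice $c=a$, together with the cost or reward of the initial jump, gives the formula for $V_1$.

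We let $c=\lx$ stand for never acting. Since $\widetilde\psi$ is bounded on $(\lx,b]$, the same argument applies with $\lambda^c=0$ and $\gamma^c=L_1(b)/\psi(b)$.

Assume (b). Player 1 may reflect at $a$ until the first time $\theta$ at which $\XX=b$, and at $c\in[\lx,b)$ afterwards. This changes her payoff by $\EE[e^{-r\theta}]\,(U^c(b)-U^a(b))$, and $\EE[e^{-r\theta}]>0$. Since $H^c(b)=H_1(b)$,
\[
U^c(b)-U^a(b)=-(\lambda^c-\lambda)\Big(\widetilde\phi(b)+\frac{\widetilde\psi(b)}{F(b)}\Big),\qquad
H^c-H_1=(\lambda^c-\lambda)\,\phi\,\Big(1-\frac F{F(b)}\Big).
\]
Therefore $\lambda^c\ge\lambda$. For $c=\lx$ this says $\lambda\le0$. For $c>\lx$ it gives $G_1(c)=H^c(c)\ge H_1(c)$. This proves (c).

\medskip
\emph{Step 4. Verification.} Suppose that $u\in C^1((\lx,b])$ is bounded below, that $u'$ is locally Lipschitz, and that
\begin{equation}\label{eq:ver}
(\cL-r)u\le0\ \text{ a.e.},\qquad u'\le G_1,\qquad u'(b)=L_1(b).
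\end{equation}
Take $x\le b$ and an admissible pair in which player 2 reflects at $b$. Then $\xi$ is continuous, because the controls never jump together. Apply the It\^o--Meyer formula for functions with absolutely continuous derivative \cite[IV.7]{Pr}. The exceptional null set in \eqref{eq:ver} is harmless by the occupation formula, as $\sigma>0$. Along a localising sequence $\theta_n\uparrow\infty$ we get
\[
u(x)\ge\EE\Big[e^{-r\theta_n}u(\XX_{\theta_n})+\int_{[0,\theta_n]}e^{-rt}L_1\ominus d\xi-\int_{[0,\theta_n]}e^{-rt}G_1\oplus d\nu\Big].
\]
The lower bound on $u$ and dominated convergence give $u(x)\ge\Psi_1(0,x;\nu,\xi)$.

Assume (c), and let $u(x):=U^a(a)+\int_a^xw(z)\,dz$. The function $\widehat w$ is finite and convex, and $w=H_1$ on $[a,b]$. So $w$ is locally Lipschitz, $w\le G_1$, and $w(b)=L_1(b)$. For smooth $h$ one has
\[
\cK\big(\phi\cdot(h\circ F)\big)=\tfrac12\sigma^2\phi\,(F')^2\,(h''\circ F).
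\]
Mollifying $\widehat w$ therefore shows that $\cK w\ge0$ as a distribution on $(\lx,b)$. Now $\cK w$ is the derivative of $(\cL-r)u$, and $(\cL-r)u=0$ on $(a,b)$. Hence $(\cL-r)u\le0$ almost everywhere. The chord over $[0,F(b)]$ gives $w\le L_1(b)\psi/\psi(b)$, and so
\[
u(x)=u(b)-\int_x^bw(z)\,dz\ge u(b)-|L_1(b)|\,\widetilde\psi(b)/\psi(b).
\]
Thus $u$ dominates the payoff of every deviation.

On $[a,b]$ we have $u=V_1$, which proves (b) at every such point. Let $x<a$, and suppose that the game of stopping is in equilibrium on $(x,a)$. Then $w=G_1$ there, so again $u(x)=V_1(x)$. Finally, if $x>b$, every pair in which player 2 reflects starts with a jump of $\xi$ to $b$. This pays player 1 the fixed amount $\int_b^xL_1(z)\,dz$, and the claim reduces to the case $x=b$.
\end{proof}

\begin{remark}
The conclusion of \cite[Theorem 3.1]{DF} thus follows from its equilibrium hypothesis alone, imposed at every starting point. Its hypotheses (b) and (c) are not needed. Neither are the inequality $r>\mu'$, the differentiability and growth of $G_i$, or the boundary behaviour of $X$. Under smooth fit our constants of integration agree with those of \cite{DF}.

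That paper uses left-continuous controls, which is only a change of convention, and kills the state when it leaves $\cI$. No killing occurs against a reflecting opponent. For example, if player 2 reflects at $b$, then $e^{-rt}(\widetilde\phi+\widetilde\psi/F(b))(\XX_t)$ is a positive local supermartingale, while $\widetilde\phi(\lx+)=\infty$.
\end{remark}

\subsection{On the assumptions of the two converses}

The next example has an equilibrium of the unconstrained game of controls at every point, while the game of stopping is out of equilibrium on a half-line. Hence the capacities cannot be omitted from Theorem \ref{thm:main}(b), and the equivalence in Theorem \ref{thm:diff} does not extend outside the band.

\begin{example}\label{ex}
Let $\cI=\RR$, $\mu=0$, $\sigma^2=2$, $r_1=r_2=1$, $a=0$ and $b=1$. Put
\[
u(x):=\begin{cases}6e^x-8e^{2x}+3e^{3x},&x\le0,\\ e^{-x},&x>0,\end{cases}
\qquad G_1(x):=u'(x)+12(x^+)^2 .
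\]
Let $G_2(x):=G_1(1-x)$ and $L_i:=G_i-12$. The assumptions of both theorems hold. The function $u$ is bounded and $C^2$, with $u'\le G_1$ and $u'(1)=L_1(1)$. Also $u''-u$ equals $24e^{2x}(e^x-1)\le0$ for $x\le0$, and vanishes for $x\ge0$. So $u$ satisfies \eqref{eq:ver}. Since $u'=G_1$ on $(-\infty,0]$, we have $u=V_1$ on $(-\infty,1]$. By Step 4 above and symmetry, the barriers form an equilibrium of the game of controls at every $x\in\RR$.

On the other hand, $G_1''-G_1=24e^{2x}(3e^x-2)<0$ for $x<\log(2/3)$. At such a point, Dynkin's formula shows that player 1 pays strictly less by waiting until $X$ leaves a small neighbourhood than by stopping at $\tau_1^*=0$.
\end{example}

\section{A game of pollution control with jumps}\label{sec:pol}

We illustrate Theorem \ref{thm:main} with a variant of the game in \cite[Section 4]{DF}. A firm raises production and a regulator lowers it. Production, measured from a reference level, evolves on $\RR$ by
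\[
d\XX_t=\mu(\XX_t)dt+dS_t+d\nu_t-d\xi_t,\qquad t\ge0 .
\]
Here $S$ is any L\'evy process with $\EE|S_1|<\infty$, in its augmented natural filtration, and $\mu\in C^1$ has a bounded derivative. Player $i$ discounts at a rate $r_i>\bar r:=\max(0,\sup\mu')$. Before discounting, she has a running profit $\pi_i(x)$, a constant unit cost $k_i>0$, and $L_i=0$. The $\pi_i$ are concave and $C^1$ with bounded derivatives, and $\pi_1'\ge0\ge\pi_2'$. Put
\[
h_1:=\pi_1'-k_1(r_1-\mu'),\qquad h_2:=-\pi_2'-k_2(r_2-\mu').
\]

\begin{prop}
Suppose that $h_1$ is nonincreasing, that $h_2$ is nondecreasing, and that both are negative at some common point. Then there are constants $-\infty\le a<b\le\infty$ that form a Nash equilibrium of the game of controls at every $(s,x)$, and \eqref{eq:link} holds.
\end{prop}

\begin{proof}
We use monotonicity of best replies, a classical tool for games of stopping \cite{CaL}. Choose $\hat x_1<\hat x_2$ with $h_i(\hat x_i)<0$.

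\emph{Step 1. Integrability.} Let $\chi\ge0$ be convex and $C^2$, with $\chi'=-1$ on $(-\infty,\hat x_1]$ and $\chi'=1$ on $[\hat x_2,\infty)$. The generator of the uncontrolled process, applied to $\chi$, is at most $C+\bar r\chi$ for a constant $C$. If $a\le\hat x_1$ and $b\ge\hat x_2$, each unit of reflection lowers $\chi(\XX)$ by one. It\^o's formula and localisation give
\[
\EE\int_{[0,\infty)}e^{-r_it}\big((r_i-\bar r)\chi(\XX_t)\,dt+d\nu^*_t+d\xi^*_t\big)\le\chi(x)+C/r_i .
\]
This bound also covers the uncontrolled process. Moreover,
\[
\cE^i_t:=e^{-r_it}D_t=\exp\Big(-\int_0^t(r_i-\mu'(X_u))\,du\Big)\le e^{-(r_i-\bar r)t}.
\]
Assumption \ref{ass:pay} and admissibility follow.

\emph{Step 2. Best replies.} Fix $b\in[\hat x_2,\infty]$ and let $w(x):=\inf_\tau\cJ_1(0,x;\tau,\tau_2^*)\in[0,k_1]$. The cost process of player 1 is bounded, converges at infinity, and is continuous except for one downward jump at $\tau_2^*$. By the theory of optimal stopping for Markov processes \cite{EK,ELM}, the entry time $\tau$ of $X$ into $\{w=k_1\}$ is optimal. Moreover, with $N_t:=w(X_t)\one_{\{t<\tau_2^*\}}$, the process $\cE^1_tN_t+\int_0^t\cE^1_u\pi_1'(X_u)\,du$ is a martingale up to $\tau\wedge\tau_2^*$.

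Let $\bar x>x$, and mark with a bar the objects started at $\bar x$. Then $\bar X\ge X$ and $\bar\tau_2^*\le\tau_2^*$. For $v\in[0,k_1]$ the function $\pi_1'-(r_1-\mu')v$ is a convex combination of $\pi_1'$ and $h_1$, so it is nonincreasing. Integration by parts therefore shows that
\[
\bar\cE^1_tN_t+\int_0^t\bar\cE^1_u\pi_1'(\bar X_u)\,du
\]
is a bounded supermartingale up to $\tau\wedge\bar\tau_2^*$. Since $N\ge0$, and $N_\tau=k_1$ on $\{\tau<\bar\tau_2^*\}$, we get $w(x)\ge\cJ_1(0,\bar x;\tau,\bar\tau_2^*)\ge w(\bar x)$.

So $\{w=k_1\}$ is a half-line, possibly empty, with right endpoint $A(b)$. For any stopping time $\eta$,
\[
\cJ_1(0,x;\eta,\tau_2^*)-k_1=\EE\Big[\int_0^{\eta\wedge\tau_2^*}\cE^1_th_1(X_t)\,dt-k_1\cE^1_{\tau_2^*}\one_{\{\tau_2^*\le\eta\}}\Big].
\]
This is negative if $x>\hat x_1$ and $\eta$ is the exit time from $(\hat x_1,\infty)$. Hence $A(b)\le\hat x_1$. Since $\pi_1'\ge0$ and $k_1>0$, the cost of each stopping time is nondecreasing in $b$. Thus $A$ is nondecreasing. Symmetrically, player 2 has a nondecreasing best-reply threshold $B:[-\infty,\hat x_1]\to[\hat x_2,\infty]$.

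\emph{Step 3. Equilibrium.} By Tarski's theorem, $A\circ B$ has a fixed point $a$. Put $b:=B(a)$. In the notation of Theorem \ref{thm:main}, the entry time of $X^{0,x}$ into $\{w=k_1\}$ lies between $\tau_1^z(0)$ and $\tau_1^x(0)$ for every $z<x$. By Lemma \ref{lem:reg} it equals $\tau_1^*$ almost surely, for almost every $x$. The same holds for player 2, and at every initial time by homogeneity. So Theorem \ref{thm:main}(a) holds.
\end{proof}

\appendix
\section{Appendix}

\subsection{Cost integrals and levels}

For a c\`adl\`ag $Y$ of locally finite variation with $Y_{0-}=x$, let $Y=x+Y^+-Y^-$ be the Jordan decomposition. The integrals $\int h\oplus dY^+$ and $\int h\ominus dY^-$ are defined as in Section \ref{sec:set}, with $Y$ in place of $\XX$.

\begin{lemma}\label{lem:flow}
Let Assumption \ref{ass:flow} hold and $s=0$. The relation $\XX_t=Z_t(Y_t)$ is a bijection between minimal pairs whose state stays in $\cI$ and adapted c\`adl\`ag processes $Y$ of locally finite variation that stay in $\cI$ and have $Y_{0-}=x$. Under it,
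\begin{equation}\label{eq:nuY}
\nu_t=\int_{[0,t]}Z'\oplus dY^+,\qquad\xi_t=\int_{[0,t]}Z'\ominus dY^- .
\end{equation}
Consequently $\int h\oplus d\nu=\int\tilde h\oplus dY^+$ and $\int h\ominus d\xi=\int\tilde h\ominus dY^-$, where $\tilde h(t,y)=Z_t'(y)h(t,Z_t(y))$.
\end{lemma}

\begin{proof}
Given $Y$, define $\nu,\xi$ by \eqref{eq:nuY} and put $K(Y):=\nu-\xi$. If $Y$ is a step process, then $K_t(Y)=\sum_{u\le t}[Z_u(Y_u)-Z_u(Y_{u-})]$, and $Z(Y)$ follows the uncontrolled equation between the steps. So $Z(Y)$ solves \eqref{eq:sde}.

For general $Y$, sample it at time $0$ and whenever it has moved by at least $1/n$ from the last sample. This gives adapted step processes $Y^n\to Y$ uniformly, with variation at most that of $Y$. We claim that $K_t(Y^n)\to K_t(Y)$. If $Z'$ is replaced by $\one_J(u)k(y)$, with $J$ an interval and $k$ continuous, the chain rule expresses the integral as an increment of a primitive of $k$ along the path, and convergence is clear. Since $Z'$ is c\`adl\`ag in $C(\cI)$, it is a locally uniform limit of finite sums of such functions. The bound on the variations then proves the claim. The stochastic integrals in \eqref{eq:sde} converge in probability because $f$ is Lipschitz. Hence $Z(Y)$ solves \eqref{eq:sde}.

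Conversely, take a minimal pair and sample $K:=\nu-\xi$ in the same way, obtaining $K^n$. By stability of Lipschitz equations under uniform convergence of the additive term \cite[V.4]{Pr}, a subsequence of the solutions $\XX^n$ converges to $\XX$ locally uniformly, almost surely. Fix such a path and a bounded time interval. For large $n$, the process $Y^n:=Z^{-1}(\XX^n)$ is a step function there, with values in a fixed compact subset of $\cI$, and
\[
Z_u(Y^n_u)-Z_u(Y^n_{u-})=\Delta K^n_u .
\]
As $Z'$ is bounded away from zero on compact sets, the variations of the $Y^n$ are bounded. So $Y:=Z^{-1}(\XX)$ has locally finite variation. The first part gives $K=K(Y)$, and uniqueness of the Jordan decomposition gives \eqref{eq:nuY}. The last assertion follows by substituting $z=Z_t(y)$ in the jump terms.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $Y$ be a c\`adl\`ag function of locally finite variation with $Y_{0-}=x$. For almost every $y$ there is a right-continuous $I^y:\TT\to\{0,1\}$, with $I^y_{0-}=\one_{\{x>y\}}$ and finitely many jumps on bounded intervals, such that:
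\begin{itemize}
\item[(i)] at a jump time $t$ of $I^y$, either $y$ is strictly between $Y_{t-}$ and $Y_t$, or $Y_{t-}=Y_t=y$ and $t$ is not terminal;
\item[(ii)] except at times of the second kind, $Y_t\ne y$ and $I^y_t=\one_{\{Y_t>y\}}$.
\end{itemize}
Moreover, for Borel $h\ge0$,
\[
\int h\oplus dY^+=\int\sum_{\Delta I^y_t=1}h(t,y)\,dy,\qquad\int h\ominus dY^-=\int\sum_{\Delta I^y_t=-1}h(t,y)\,dy .
\]
\end{lemma}

\begin{proof}
It suffices to work on a compact interval $[0,t_0]$. Let $\ell:=Y^++Y^-$ and $t(u):=\inf\{t:\ell_t\ge u\}$. Parametrise the path by its length:
\[
\Upsilon(u):=x+\int_0^u\frac{dY}{d\ell}(t(v))\,dv,\qquad0\le u\le\ell_{t_0}.
\]
Then $\Upsilon(\ell_t)=Y_t$, $|\Upsilon'|=1$ almost everywhere, and $\Upsilon$ is affine on each $[\ell_{t-},\ell_t]$. Thus
\[
\int h\oplus dY^+=\int h(t(u),\Upsilon(u))\one_{\{\Upsilon'(u)=1\}}\,du ,
\]
and similarly for $dY^-$. The area formula \cite{EG} states that $\int k\,|\Upsilon'|\,du=\int\sum_{\Upsilon(u)=y}k(u)\,dy$ for Borel $k\ge0$. It implies that, for almost every $y$, the set $\Upsilon^{-1}(y)$ is finite and $\Upsilon'=\pm1$ at each of its points.

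Discard also the countably many levels that equal $x$, $Y_{t_0}$, an endpoint of a jump, or the value of $Y$ on an interval of constancy. For the remaining $y$, each point of $\Upsilon^{-1}(y)$ is either interior to some $[\ell_{t-},\ell_t]$, or equals $\ell_t$ for a unique continuity time $t<t_0$. At each such point $\Upsilon-y$ changes sign in the direction of $\Upsilon'$. Let $I^y$ jump by $\Upsilon'(u)$ at $t(u)$, for $u\in\Upsilon^{-1}(y)$. Then (i) and (ii) hold, and the area formula gives the two identities.
\end{proof}

If $Y$ is an adapted process, frozen after any terminal time, then $\limsup_n\one_{\{Y_{t+1/n}>y\}}$ is a jointly measurable and adapted version of $I^y_t$. By Fubini's theorem, the properties above hold almost surely for almost every $y$.

\subsection{Auxiliary results}

The next construction is the usual one for reflection in a time-dependent interval; compare \cite{BKR}.

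\begin{lemma}\label{lem:refl}
Under Assumption \ref{ass:flow}, for any pair of barriers and any capacity there is a minimal pair in which both players reflect.
\end{lemma}

\begin{proof}
Take $s=0$, and let $\alpha,\beta$ be as in the proof of Theorem \ref{thm:main}. Set $Y_t=x\vee\sup_{[0,t]}\alpha$ before the infimum $t_1$ of the times at which this quantity exceeds $\beta_t$. From $t_1$ on set $Y_t=\inf_{[t_1,t]}\beta$, before the infimum $t_2$ of the times at which this quantity is below $\alpha_t$. Continue with $\sup_{[t_2,t]}\alpha$, and so on.

Right-continuity and $\alpha<\beta$ give $t_{n+1}>t_n$ when $t_n$ is finite. If $t_n\uparrow t<\infty$, then $\alpha_{t-}\ge\beta_{t-}$, which is excluded. So $Y$ is adapted, c\`adl\`ag and piecewise monotone. On $[0,t]$ it lies between $x\wedge\inf_{[0,t]}\beta$ and $x\vee\sup_{[0,t]}\alpha$, and hence it stays in $\cI$. By construction $\alpha\le Y\le\beta$, the measure $dY^+$ is carried by $\{Y=\alpha\}$, and $dY^-$ is carried by $\{Y=\beta\}$. The process $(Y\vee\lc)\wedge\uc$ has the same three properties for $\alpha\wedge\uc$ and $\beta\vee\lc$. Now apply Lemma \ref{lem:flow}. The construction is pathwise, so it can also be started at a stopping time.
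\end{proof}

\begin{lemma}\label{lem:reg}
Under Assumptions \ref{ass:flow} and \ref{ass:pay}, for each $q\in\TT$ almost every $y\in\cI$ satisfies (R1) and (R2).
\end{lemma}

\begin{proof}
For each $(t,\omega)$, almost every $y$ is a Lebesgue point of $p(t,\cdot)$. Fubini's theorem and dominated convergence give (R1).

For (R2), fix $\omega$. Let $Q$ be the countable set made of $\infty$, the terminal time if there is one, and the jump times of $g$ and $l$. The map $z\mapsto\tau_i^z(q)$ is monotone. Discard its discontinuity points and the endpoints of the intervals $\{z:\tau_i^z(q)=t\}$, $t\in Q$. Only countably many levels are discarded. At any other level the map is locally constant, or it is continuous with a value outside $Q$. Fubini's theorem completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BK} F.M. Baldursson, I. Karatzas (1997). Irreversible investment and industry equilibrium. \emph{Finance Stoch.} 1.
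\bibitem{BC} J.A. Bather, H. Chernoff (1967). Sequential decisions in the control of a spaceship. \emph{Proc. Fifth Berkeley Symp.} 3.
\bibitem{Bo} F. Boetius (2005). Bounded variation singular stochastic control and Dynkin game. \emph{SIAM J. Control Optim.} 44.
\bibitem{BoK} F. Boetius, M. Kohlmann (1998). Connections between optimal stopping and singular stochastic control. \emph{Stochastic Process. Appl.} 77.
\bibitem{BS} A.N. Borodin, P. Salminen (2002). \emph{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Birkh\"auser.
\bibitem{BKR} K. Burdzy, W. Kang, K. Ramanan (2009). The Skorokhod problem in a time-dependent interval. \emph{Stochastic Process. Appl.} 119.
\bibitem{CaL} P. Cattiaux, J.-P. Lepeltier (1990). Existence of a quasi-Markov Nash equilibrium for non-zero sum Markov stopping games. \emph{Stochastics} 30.
\bibitem{ChL} P. Chlebicki, K. Lindensj\"o (2025). Splitting infinity: a de Finetti game with state-dependent profit rates and singular control for diffusions. arXiv:2512.17438.
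\bibitem{DRV} F. Dammann, N. Rodosthenous, S. Villeneuve (2024). A stochastic non-zero-sum game of controlling the debt-to-GDP ratio. \emph{Appl. Math. Optim.} 90, article 52.
\bibitem{DK} S. Dayanik, I. Karatzas (2003). On the optimal stopping problem for one-dimensional diffusions. \emph{Stochastic Process. Appl.} 107.
\bibitem{DF} T. De Angelis, G. Ferrari (2018). Stochastic nonzero-sum games: a new connection between singular control and optimal stopping. \emph{Adv. Appl. Probab.} 50, 347--372. arXiv:1601.05709.
\bibitem{DFM} T. De Angelis, G. Ferrari, J. Moriarty (2018). Nash equilibria of threshold type for two-player nonzero-sum games of stopping. \emph{Ann. Appl. Probab.} 28, 112--147.
\bibitem{DGV} T. De Angelis, F. Gensbittel, S. Villeneuve (2023). Nash equilibria for dividend distribution with competition. arXiv:2312.07703.
\bibitem{DiF} J. Dianetti, G. Ferrari (2020). Nonzero-sum submodular monotone-follower games: existence and approximation of Nash equilibria. \emph{SIAM J. Control Optim.} 58.
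\bibitem{EK} N. El Karoui (1981). Les aspects probabilistes du contr\^ole stochastique. \emph{Lecture Notes in Math.} 876. Springer.
\bibitem{ELM} N. El Karoui, J.-P. Lepeltier, A. Millet (1992). A probabilistic approach to the reduite in optimal stopping. \emph{Probab. Math. Statist.} 13.
\bibitem{EG} L.C. Evans, R.F. Gariepy (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.
\bibitem{GTX} X. Guo, W. Tang, R. Xu (2022). A class of stochastic games and moving free boundary problems. \emph{SIAM J. Control Optim.} 60.
\bibitem{GT} X. Guo, P. Tomecek (2008). Connections between singular control and optimal switching. \emph{SIAM J. Control Optim.} 47.
\bibitem{KS} I. Karatzas, S.E. Shreve (1984). Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \emph{SIAM J. Control Optim.} 22.
\bibitem{Ku} H. Kunita (1990). \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press.
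\bibitem{KZ} H.D. Kwon, H. Zhang (2015). Game of singular stochastic control and strategic exit. \emph{Math. Oper. Res.} 40.
\bibitem{MM} R. Martyr, J. Moriarty (2017). Nonzero-sum games of optimal stopping and generalised Nash equilibrium. arXiv:1709.01905.
\bibitem{MO} E. Mordecki, F. Oli\'u (2024). Two sided long-time optimization singular control problems for L\'evy processes and Dynkin's games. arXiv:2403.05731.
\bibitem{Pr} P. Protter (2005). \emph{Stochastic Integration and Differential Equations}, 2nd ed. Springer.
\bibitem{Sa} H. Saarinen (2026). Barrier strategies in discounted and ergodic singular control problems. arXiv:2612.36739.
\bibitem{Ta} M.I. Taksar (1985). Average optimal singular control and a related stopping problem. \emph{Math. Oper. Res.} 10.
\bibitem{Zh} H. Zhu (1992). Generalized solution in singular stochastic control: the nondegenerate problem. \emph{Appl. Math. Optim.} 25.
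\end{thebibliography}

\end{document}
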